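\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\qbase}{q_{\mathsf{pre}}}
\newcommand{\eerr}{\varepsilon_{\mathsf{err}}}
\newcommand{\esc}{\varepsilon_{\mathsf{sc}}}

\title{High-accuracy and dimension-free diffusion sampling\\ by flipping signs}
\author{Claude}
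\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry, Chen, and Salim showed that a distribution supported on a ball of radius $R$ and smoothed by Gaussian noise of variance $\sigma^2$ can be sampled to total variation error $\varepsilon$ with $\tilde O((R/\sigma)^2\operatorname{polylog}(1/\varepsilon))$ queries to approximate scores. We give a short and elementary proof of this theorem using a different sampler. It is a Gaussian random walk on a random time grid, and it uses the score only to bias the sign of each increment. Integration by parts shows that, apart from an exponentially small truncation error, the walk has no discretization bias. The argument also gives a stronger statement. For $R\ge\sigma$, the number of queries is $O((R/\sigma)^2\log(2R/(\sigma\varepsilon)))$ in every dimension, and the score estimates need only be accurate in $L^1$, with no smoothness or tail condition.
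\end{abstract}

\section{Introduction}

A diffusion model~\cite{SWMG15,HJA20,SSK21} generates samples by running a noising process backward in time. It is guided by learned estimates of the \emph{score}, the gradient of the log-density of the noised data. The standard analyses~\cite{CCL23,LLT23,BDDD24} show that accurate scores suffice for sampling from very general distributions. However, each discrete step introduces bias, and reaching error $\varepsilon$ takes $\operatorname{poly}(1/\varepsilon)$ steps.

Gatmiry, Chen, and Salim~\cite{GCS26} obtained a \emph{high-accuracy} guarantee, with only $\operatorname{polylog}(1/\varepsilon)$ steps, by solving the probability flow ODE to high order. Concurrently, Chen, Chewi, Daskalakis, and Rakhlin~\cite{CCDR26} obtained one by placing a rejection sampler inside every step. In both cases much of the proof concerns the device that suppresses the bias. This suggests the following question:

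\begin{center}
\emph{Can high accuracy be proved by an elementary argument, for a sampler\\ that makes one score query per step and never rejects?}
\end{center}

\subsection{Our contributions}

We show that it can, for the class of targets studied in~\cite{GCS26}.

\begin{assumption}[Bounded plus noise]\label{as:data}
The target is $q=\qbase\star\mathcal N(0,\sigma^2I)$, where $\sigma>0$ and $\qbase$ is supported on $\{x\in\R^d:\|x\|\le R\}$. Enlarging $R$ if necessary, we take $R\ge\sigma$.
\end{assumption}

\begin{theorem}[Informal, see Corollary~\ref{cor:TV}]\label{thm:informal}
Let $0<\varepsilon<1$, and let $q$ satisfy Assumption~\ref{as:data}. There is a diffusion-based sampler (Algorithm~\ref{alg:main}) that runs for
\[
n=O\Bigl(\frac{R^2}{\sigma^2}\log\frac{2R}{\sigma\varepsilon}\Bigr)
\]
iterations, makes at most one score query in each, and has output law within total variation distance $\varepsilon$ of $q$ whenever the score estimates have $L^1$ error at most $\varepsilon/(4n)$.
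\end{theorem}

This contains the main theorem of~\cite{GCS26}, which asserts that there is a diffusion-based sampler with $\tilde O((R/\sigma)^2\operatorname{polylog}(1/\varepsilon))$ iterations. That theorem also assumes Lipschitz score estimates with sub-exponential errors, and its bound hides logarithms of $d$ and of the Lipschitz constant. Remark~\ref{rem:compare} compares the formal statements. Our sampler is different from theirs, and we make no claim about their collocation algorithm.

The proof consists of an exact identity for one step of random length (Lemma~\ref{lem:identity}), an estimate for the cost of truncating that identity (Lemma~\ref{lem:step}), and the triangle inequality. It uses no stochastic calculus, no derivative of the score, and no earlier sampling guarantee.

\subsection{Related work}

\paragraph{High-accuracy diffusion sampling.}
The proof in~\cite{GCS26} bounds time derivatives of all orders of the score along the probability flow ODE and transfers these bounds to the sampler by a coupling. It then applies the collocation method of~\cite{LSV18}, and passes from Wasserstein distance to total variation with a Langevin corrector.

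The simplest earlier route to the theorem that we know is the first-order rejection sampling of~\cite{CCDR26}; see~\cite{Lu26} for an exposition. It uses $\tilde O((R/\sigma)^2\log^3(1/\varepsilon))$ queries in the present setting, already needs only $L^2$-accurate scores, and also covers far more general targets. Each of its steps draws a Gaussian proposal, estimates a log-density ratio by a randomized path integral, and feeds clipped estimates to a Bernoulli factory inside a rejection loop. One must then control how clipping and score error perturb a normalized exponential tilt. We borrow the idea of clipping a statistic with Gaussian tails. Our tilt, however, is linear and automatically normalized. This removes the path integral, the factory and the loop, and makes both errors enter linearly. Later uses of accept--reject corrections include~\cite{LFW26,CCRZ26}.

\paragraph{Random time grids.}
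Lemma~\ref{lem:identity} belongs to the family of randomized Duhamel, or parametrix, formulas developed by Bally and Kohatsu-Higa~\cite{BK15} and by Henry-Labord\`ere, Tan, and Touzi~\cite{HTT17}. The idea of favoring short gaps in the grid, to offset a singular Gaussian weight, appears in~\cite{AK17,DOW17}. These four works estimate expectations using paths with signed weights. Parametrix expansions also enter the recent exact simulation method of~\cite{BJL26}.

\paragraph{Sign flips.}
Skewing a symmetric distribution by a biased choice of sign is classical~\cite{Azz13}. It underlies the Barker proposal of Livingstone and Zanella~\cite{LZ22} and the skew-symmetric schemes for SDEs in~\cite{ILNVZ24}, which use a fixed step size and have weak order one. To our knowledge, what is new here is the combination: on a suitable random grid, drawn \emph{backward} from the terminal time, the parametrix weight of each step is one plus a small odd function, so a sign flip can realize it.

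\subsection{Roadmap}
Section~\ref{sec:prelims} sets up the diffusion and describes the sampler. Section~\ref{sec:proof} contains the entire proof of Theorem~\ref{thm:informal}. Appendix~\ref{app:L2} is a complement, not needed for that proof, which shows that the same sampler tolerates $L^2$ score error of order $\varepsilon$ up to a logarithmic factor.

\section{Preliminaries and our algorithm}\label{sec:prelims}

\paragraph{Notation.}
We write $\gamma^d$ for the standard Gaussian measure on $\R^d$, $a_+=\max(a,0)$, and $\clip(a)$ for the point of $[-\frac12,\frac12]$ nearest to $a$. The exponential distribution $\mathrm{Exp}(\lambda)$ has mean $1/\lambda$. Total variation distance is $\TV(P,Q)=\frac12\sup_{|\varphi|\le1}|\E_P\varphi-\E_Q\varphi|$. It is jointly convex, and it does not increase when the same Markov kernel is applied to both arguments.

\subsection{Diffusion models}

We index the reverse process by its signal-to-noise ratio $t$, as in stochastic localization~\cite{Eld13,Mon23}. Let $X\sim\qbase$ and $G\sim\gamma^d$ be independent, and put
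\[
Y_t=tX+\sqrt t\,G,\qquad \rho_t=\operatorname{law}(Y_t),\qquad T=1/\sigma^2 .
\]
Then $Y_0=0$ and $\sigma^2Y_T\sim q$, so our task is to sample from $\rho_T$. For $t>0$, the posterior mean $m_t(y)=\E[X\mid Y_t=y]$ satisfies $\|m_t(y)\|\le R$. In these coordinates the reverse SDE is $\mathrm dy_t=m_t(y_t)\dd t+\mathrm dB_t$, though we will use only its marginals $\rho_t$.

Score estimates are usually given for the Ornstein--Uhlenbeck forward process. Started from $\qbase$, this process has at time $\tau$ the law of
\[
e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,G=Y_t/c_t,\qquad\text{where } t=\frac1{e^{2\tau}-1},\quad c_t=\sqrt{t(1+t)} .
\]
Let $q_t$ be the density of $Y_t/c_t$.

\begin{assumption}[$L^1$ score error]\label{as:score}
We can query a measurable function $(t,x)\mapsto s_t(x)$ such that $\E_{q_t}\|s_t-\nabla\ln q_t\|\le\eerr$ for all $0<t\le T$.
\end{assumption}

The tail bound $\Prob(\|s_t-\nabla\ln q_t\|\ge z)\le2e^{-z/\varepsilon'}$ assumed in~\cite{GCS26} implies this with $\eerr=2\varepsilon'$.

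Differentiating the Gaussian kernel gives Tweedie's formula $\nabla\ln\rho_t(y)=m_t(y)-y/t$, or equivalently $m_t(y)=y/t+c_t^{-1}(\nabla\ln q_t)(y/c_t)$. We therefore set $\hat m_t(y)=y/t+c_t^{-1}s_t(y/c_t)$, which costs one query. Since $c_t\ge\sqrt t$,\footnote{Nothing else about $c_t$ is used. If the forward process is started from $q$, with the normalization $\sigma=1$, then its marginals are the laws of $Y_t/\sqrt t$, and everything below applies with $c_t=\sqrt t$.}
\begin{equation}\label{eq:err}
\E\|\hat m_t(Y_t)-m_t(Y_t)\|\le\eerr/\sqrt t\qquad(0<t\le T).
\end{equation}
At time zero we use the convention $m_0=\hat m_0=0$.

\subsection{Removing bias by randomizing the step}

The following observation motivates the sampler. A first-order Taylor expansion is biased, but it becomes exact on average if its base point is suitably random. Indeed, if $\Phi$ and $\Phi'$ are bounded on $\R$ and $h\sim\mathrm{Exp}(\lambda)$, then integration by parts gives
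\[
\Phi(t)=\E\bigl[\Phi(t-h)+\Phi'(t-h)/\lambda\bigr].
\]
Here the endpoint is fixed and the starting point is random. This is why we will draw the time grid backward.

For a diffusion with drift $b$, the first term corresponds to a driftless increment $\sqrt h\,g$ with $g\sim\gamma^d$. Adding the second term reweights that increment by $1+\an{b,g}/(\lambda\sqrt h)$. To draw samples we need this weight to be positive with overwhelming probability, and short steps spoil that. The remedy is to make $\sqrt h$ exponential instead of $h$, which cancels the factor $1/\sqrt h$ exactly.

\subsection{Random steps and sign flips}

Fix a parameter $\kappa\ge R$. The \emph{predecessor} of a time $t\ge0$ is the random time
\[
u=(t-r^2)_+,\qquad r\sim\mathrm{Exp}(2\kappa).
\]
Its distribution function on $[0,t]$ is $F(v)=e^{-2\kappa\sqrt{t-v}}$. Thus $u$ has an atom of mass $F(0)$ at zero, and on $(0,t)$ it has density
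\begin{equation}\label{eq:density}
F'(v)=\frac{\kappa F(v)}{\sqrt{t-v}}\le\frac{\kappa}{\sqrt{t-v}} .
\end{equation}

To move a point $z$ from time $u$ to time $t$, let $\alpha(g)=\clip(\an{\hat m_u(z),g}/\kappa)$. Draw $g\sim\gamma^d$, then draw a sign $\xi$ that equals $+1$ with probability $(1+\alpha(g))/2$, and return $z+\sqrt{t-u}\,\xi g$. Call this Markov kernel $K_{u,t}$. Because $\gamma^d$ is symmetric and $\alpha$ is odd, the density of $\xi g$ relative to $\gamma^d$ at a point $x$ is
\begin{equation}\label{eq:flip}
\frac{1+\alpha(x)}2+\frac{1-\alpha(-x)}2=1+\alpha(x).
\end{equation}

\subsection{Our algorithm}

The sampler draws $n$ successive predecessors of $T$, and then walks forward through them.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{SignFlipDiffusion}}\label{alg:main}
\KwIn{Score estimates $s_t$, noise level $\sigma$, parameter $\kappa$, number of iterations $n$}
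\KwOut{A sample, whose law we denote by $\hat q$}
$t_n\gets T=1/\sigma^2$\;
\For{$k=n,\dots,1$}{
  Draw $r_k\sim\mathrm{Exp}(2\kappa)$ and set $t_{k-1}\gets(t_k-r_k^2)_+$\;
}
$z_0\gets0$\;
\For{$k=1,\dots,n$}{
  Draw $g_k\sim\gamma^d$\;
  Set $\xi_k\gets+1$ with probability $\frac12+\frac12\clip\bigl(\an{\hat m_{t_{k-1}}(z_{k-1}),g_k}/\kappa\bigr)$, and $\xi_k\gets-1$ otherwise\;
  $z_k\gets z_{k-1}+\sqrt{t_k-t_{k-1}}\,\xi_kg_k$\;
}
\Return{$\sigma^2z_n$}
\end{algorithm}

\section{Proof of the main theorem}\label{sec:proof}

In the two lemmas below, $t\in[0,T]$ is fixed, $u$ is its predecessor, and $g\sim\gamma^d$. The variables $u,g,X,G$ are independent.

\subsection{An exact identity along the true reverse process}

\begin{lemma}\label{lem:identity}
For every bounded measurable $\varphi:\R^d\to\R$,
\begin{equation}\label{eq:identity}
\E\,\varphi(Y_t)=\E\Bigl[\Bigl(1+\frac{\an{m_u(Y_u),g}}{\kappa}\Bigr)\,\varphi\bigl(Y_u+\sqrt{t-u}\,g\bigr)\Bigr].
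\end{equation}
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $t>0$. Both sides integrate $\varphi$ against a finite signed measure, so we may assume that $\varphi$ is smooth with compact support. For $v\in[0,t]$, put $W_v=Y_v+\sqrt{t-v}\,g$. The pair $(X,W_v)$ has the same law as $(X,vX+\sqrt t\,G)$. Hence
\[
\Phi(v):=\E\,\varphi(W_v)=\E\,\varphi(vX+\sqrt t\,G)
\]
is continuously differentiable on $[0,t]$, and for $0<v<t$,
\[
\Phi'(v)=\E\an{X,\nabla\varphi(W_v)}=\E\an{m_v(Y_v),\nabla\varphi(W_v)}=\frac{\E[\an{m_v(Y_v),g}\,\varphi(W_v)]}{\sqrt{t-v}} .
\]
The second equality conditions on $(Y_v,g)$, and the third is Gaussian integration by parts in $g$. Now condition the right side of~\eqref{eq:identity} on $u$. By~\eqref{eq:density} and the convention $m_0=0$, it equals
\[
F(0)\Phi(0)+\int_0^tF'(v)\Bigl(\Phi(v)+\frac{\sqrt{t-v}}{\kappa}\Phi'(v)\Bigr)\dd v
=F(0)\Phi(0)+\int_0^t(F\Phi)'(v)\dd v .
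\]
This is $F(t)\Phi(t)=\E\,\varphi(Y_t)$.
\end{proof}

\subsection{One step of the algorithm}

A step of the algorithm differs from~\eqref{eq:identity} only in that it clips the weight and uses $\hat m$ for $m$. The weight involves a one-dimensional projection of $g$, so neither error depends on $d$.

\begin{lemma}\label{lem:step}
Let $\E_u[\rho_uK_{u,t}]$ be the law obtained by drawing $u$ and applying $K_{u,t}$ to a sample from $\rho_u$. Under Assumptions~\ref{as:data} and~\ref{as:score},
\[
\TV\bigl(\E_u[\rho_uK_{u,t}],\,\rho_t\bigr)\le\delta:=\tfrac12\bigl(e^{-\kappa^2/(8R^2)}+\pi\eerr\bigr).
\]
\end{lemma}

\begin{proof}
Let $a=\an{m_u(Y_u),g}/\kappa$ and $\hat a=\an{\hat m_u(Y_u),g}/\kappa$. By~\eqref{eq:flip}, the integral of $\varphi$ against $\E_u[\rho_uK_{u,t}]$ is the right side of~\eqref{eq:identity} with the weight $1+a$ replaced by $1+\clip(\hat a)$. Since $\clip$ is $1$-Lipschitz, twice the total variation distance is therefore at most
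\[
\E|a-\clip(\hat a)|\le\E\bigl(|a|-\tfrac12\bigr)_++\E|a-\hat a| .
\]
Given $(u,Y_u)$, the variable $a$ is a centered Gaussian with standard deviation at most $\theta=R/\kappa\le1$. So, with $N\sim\gamma^1$,
\[
\E\bigl(|a|-\tfrac12\bigr)_+\le\E\bigl[\theta|N|\,\mathbf 1\{\theta|N|>\tfrac12\}\bigr]=\theta\sqrt{2/\pi}\;e^{-1/(8\theta^2)}\le e^{-\kappa^2/(8R^2)} .
\]
Likewise, $a-\hat a$ is conditionally a centered Gaussian with standard deviation $\|m_u(Y_u)-\hat m_u(Y_u)\|/\kappa$, and it vanishes when $u=0$. By~\eqref{eq:err} and~\eqref{eq:density},
\[
\E|a-\hat a|\le\int_0^t\frac{\eerr}{\kappa\sqrt v}\cdot\frac{\kappa}{\sqrt{t-v}}\dd v=\pi\eerr . \qedhere
\]
\end{proof}

\subsection{Convergence of the sampler}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:data} and~\ref{as:score} hold. For $\kappa\ge R$ and $n=\lceil20\kappa^2/\sigma^2\rceil$, the output of Algorithm~\ref{alg:main} satisfies
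\[
\TV(\hat q,q)\le n\bigl(e^{-\kappa^2/(8R^2)}+2\eerr\bigr).
\]
\end{theorem}

\begin{proof}
Let $\nu_k^t$ be the law of the last iterate $z_k$ when the algorithm is run with $k$ iterations and terminal time $t$. Put $e_k(t)=\TV(\nu_k^t,\rho_t)$, so that $e_0(t)=\mathbf 1\{t>0\}$. Once the predecessor $u$ of $t$ has been drawn, the rest of the grid and the first $k-1$ updates form a fresh run with terminal time $u$. Hence $\nu_k^t=\E_u[\nu_{k-1}^uK_{u,t}]$. By the triangle inequality and Lemma~\ref{lem:step},
\[
e_k(t)\le\TV\bigl(\E_u[\nu_{k-1}^uK_{u,t}],\,\E_u[\rho_uK_{u,t}]\bigr)+\delta\le\E_u\,e_{k-1}(u)+\delta .
\]
Iterating along the random grid gives
\begin{equation}\label{eq:iterate}
\E\,e_k(t_k)\le\Prob(t_0>0)+k\delta\qquad(0\le k\le n).
\end{equation}
For $k=n$, the left side is $e_n(T)=\TV(\hat q,q)$.

It remains to check that the grid is likely to reach zero. We have $\E\,e^{-4\pi\kappa^2r_k^2}\le\int_0^\infty2\kappa e^{-4\pi\kappa^2x^2}\dd x=\frac12$. Markov's inequality, together with $e^{4\pi}<2^{19}$, $n\ge20\kappa^2T$ and $T\ge1/R^2$, gives
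\[
\Prob(t_0>0)=\Prob\Bigl(\sum_{k=1}^nr_k^2<T\Bigr)\le e^{4\pi\kappa^2T}\,2^{-n}\le2^{-\kappa^2T}\le e^{-\kappa^2/(8R^2)} .
\]
Since $1+n/2\le n$ and $\pi/2\le2$, the right side of~\eqref{eq:iterate} is at most the claimed bound.
\end{proof}

\begin{corollary}\label{cor:TV}
Suppose that Assumptions~\ref{as:data} and~\ref{as:score} hold, and let $0<\varepsilon<1$. Run Algorithm~\ref{alg:main} with
\[
\kappa=4R\sqrt\ell,\qquad n=\bigl\lceil320\,(R/\sigma)^2\ell\bigr\rceil,\qquad\text{where }\ \ell=\ln\frac{400R^2}{\sigma^2\varepsilon}.
\]
It makes at most $n$ score queries, and $\TV(\hat q,q)\le\varepsilon/2+2n\eerr$. In particular, $\TV(\hat q,q)\le\varepsilon$ if $\eerr\le\varepsilon/(4n)$.
\end{corollary}

\begin{proof}
We have $n\le400(R/\sigma)^2\ell=\varepsilon\ell e^{\ell}$, so $ne^{-\kappa^2/(8R^2)}=ne^{-2\ell}\le\varepsilon\ell e^{-\ell}\le\varepsilon/2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:informal}.

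\begin{remark}[Comparison with the formal statements of~\cite{GCS26}]\label{rem:compare}
The Wasserstein guarantee of~\cite{GCS26} holds outside a failure event, whose probability they bound by $(R/\sigma)^2\eerr$ times logarithmic factors. Taking $\varepsilon=\eerr$ in Corollary~\ref{cor:TV} shows that, outside an event of that size, our output can be coupled to equal a sample from $q$. Their total variation corollary invokes the Wasserstein guarantee at accuracy at most $\varepsilon\sigma^2/R^2$. It therefore requires $\eerr\lesssim\varepsilon\sigma^2/R^2$ up to logarithmic factors, which is the tolerance in Corollary~\ref{cor:TV}.\footnote{Their corollary also displays a score error condition of order $\varepsilon^{2/3}$, which its proof uses for the Langevin corrector. That condition cannot suffice alone. For $\sigma=1$ and small $\theta$, point masses $\qbase$ at distance $\theta$ have scores within $\sqrt2\,\theta$ of each other for all $t\le T$, while the targets are $\Theta(\theta)$ apart in total variation.}
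\end{remark}

\section{Outlook}

The sampler is accurate because the bias of a step cancels on averaging over its starting time, and this cancellation needs no regularity of the score. The price is that the sampler is stochastic and queries the score at random noise levels. The argument says nothing about deterministic ODE solvers or about scores learned only on a fixed grid.

Our step lengths are also tuned to the worst-case bound $\|m_t\|\le R$, so we do not recover the intrinsic-dimension bounds of~\cite{CCDR26}. It would be interesting to know whether sign flips about a suitably predicted mean can give those bounds with an equally short proof.

\appendix

\section{Sharper tolerance to \texorpdfstring{$L^2$}{L2} score error}\label{app:L2}

Theorem~\ref{thm:main} pays for the score error once per iteration. Under an $L^2$ bound, the factor $n$ can be replaced by the square root of a logarithm. This matches the tolerance of~\cite{CCDR26} up to logarithmic factors. As in~\cite{CCL23}, we compare a run with exact scores to a run with estimated scores in KL divergence.

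\begin{proposition}\label{prop:L2}
Suppose that Assumption~\ref{as:data} holds and that $\E_{q_t}\|s_t-\nabla\ln q_t\|^2\le\esc^2$ for all $0<t\le T$, where $0<\esc\le1$. For $\kappa\ge2R$ and $n=\lceil20\kappa^2/\sigma^2\rceil$, the output of Algorithm~\ref{alg:main} satisfies
\[
\TV(\hat q,q)\le2ne^{-\kappa^2/(16R^2)}+2\esc\sqrt{\ln(n/\esc^2)} .
\]
\end{proposition}

With $\ell$ as in Corollary~\ref{cor:TV} and $\kappa=6R\sqrt\ell$, this is at most $\varepsilon$ once $\esc\le c\,\varepsilon/\sqrt\ell$, for a small absolute constant $c>0$.

\begin{proof}
Let $P$ and $\hat P$ be the joint laws of the grid and of $(g_k,\xi_k)_{k\le n}$ when the algorithm uses $m$ and $\hat m$, respectively. Put $\eta=ne^{-\kappa^2/(8R^2)}$. By~\eqref{eq:iterate} with $\eerr=0$, under $P$ each pair $(t_k,z_k)$ is within total variation distance $\eta$ of $(t_k,Y_{t_k})$, where $(X,G)$ is independent of the grid. Taking $k=n$ and using Pinsker's inequality,
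\begin{equation}\label{eq:pinsker}
\TV(\hat q,q)\le\eta+\sqrt{\KL(P\|\hat P)/2}.
\end{equation}

The two runs differ only in the conditional laws of the signs. For signs with means $\alpha,\hat\alpha\in[-\frac12,\frac12]$, the KL divergence is at most the $\chi^2$ divergence, which is $(\alpha-\hat\alpha)^2/(1-\hat\alpha^2)\le\frac43(\alpha-\hat\alpha)^2$. The chain rule gives
\[
\KL(P\|\hat P)\le\frac43\sum_{k=0}^{n-1}\E_P\min\Bigl\{1,\frac{\an{m_{t_k}(z_k)-\hat m_{t_k}(z_k),g_{k+1}}^2}{\kappa^2}\Bigr\}
\le\frac43\Bigl(n\eta+\sum_{k=0}^{n-1}\E\,w(t_k)\Bigr),
\]
where $w(v)=\min\{1,\esc^2/(\kappa^2v)\}$ for $v>0$ and $w(0)=0$. In the second inequality we replaced $z_k$ by $Y_{t_k}$ at cost $\eta$ and used the $L^2$ analogue of~\eqref{eq:err}.

To bound the last sum, we show that the grid points are spread out. A squared gap $r^2$ has tail $S(x)=e^{-2\kappa\sqrt x}$ and density $f(x)=\kappa S(x)/\sqrt x$ on $(0,\infty)$. Since $\sqrt y+\sqrt{x-y}\ge\sqrt x$,
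\[
(f*f)(x)\le\kappa^2S(x)\int_0^x\frac{\mathrm dy}{\sqrt{y(x-y)}}=\pi\kappa^2S(x).
\]
Also $\sum_{j\ge0}(S*f^{*j})(x)=1$, because the $j$th term is the probability that $x$ lies between the $j$th and $(j+1)$st partial sums of independent copies of $r^2$. Hence $\sum_{j\ge1}f^{*j}\le f+\pi\kappa^2$. On the event $t_{n-j}>0$, the difference $T-t_{n-j}$ is a sum of $j$ such copies, so
\[
\sum_{k=0}^{n-1}\E\,w(t_k)\le\int_0^Tw(v)\bigl(f(T-v)+\pi\kappa^2\bigr)\dd v .
\]
As $\kappa^2T\ge2$, we have $w(v)\le\esc^2$ for $v\ge T/2$, and $f(T-v)\le\kappa^2$ for $v\le T/2$. The integral is therefore at most
\[
\esc^2+(\pi+1)\kappa^2\int_0^Tw(v)\dd v=\esc^2+(\pi+1)\,\esc^2\Bigl(1+\ln\frac{\kappa^2T}{\esc^2}\Bigr)\le6\,\esc^2\ln\frac{n}{\esc^2}.
\]
Substituting into~\eqref{eq:pinsker} gives $\TV(\hat q,q)\le\eta+\sqrt{n\eta}+2\esc\sqrt{\ln(n/\esc^2)}$. Finally, $\eta\le\sqrt{n\eta}=ne^{-\kappa^2/(16R^2)}$.
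\end{proof}

\end{document}
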